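# Exponential Sensitivity of Max-Weight Scheduling in the Input-Queued Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifnassab, Tsitsiklis, and Golestani showed that the effect of a disturbance on the subgradient flow of a convex function with finitely many linear pieces is at most a constant times the cumulative disturbance. We study this constant for the $n\times n$ input-queued switch under the Max-Weight policy. For an initially empty switch, its worst-case value over the capacity region lies between $2^{\Omega(n)}$ and $2^{O(n\log^2 n)}$. The lower bound also holds for actual packets. There is a fully loaded, periodic, conflict-free traffic pattern for which independent packet delays, bounded by an absolute constant, almost surely lead to a permanent backlog exponential in $n$. The same construction gives well-conditioned systems whose constant is exponential in the number of regions.

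## I. Introduction

We ask how much the Max-Weight policy [4] can amplify small irregularities in the arrivals to an input-queued switch [5].

An elementary estimate shows where the difficulty lies. Let $P$ be the set of $n\times n$ doubly substochastic matrices, which is the capacity region of the switch. With arrival rates $\lambda\in P$ and a cumulative perturbation $U(\cdot)$, the state of an initially empty switch obeys

$$
\tilde x(t)=\int_0^t\big(\lambda-\sigma(\tau)\big)\,d\tau+U(t),\qquad
\sigma(t)\in\operatorname*{argmax}_{\sigma\in P}\ \langle\sigma,\tilde x(t)\rangle. \tag{1}
$$

Suppose that $\|U\|\le\theta$ and that $P$ contains the ball of radius $\epsilon$ around $\lambda$. The derivative of $\frac12\|\tilde x-U\|^2$ is then at most $-\epsilon\|\tilde x\|+2\sqrt n\,\theta$, so

$$
\|\tilde x(t)\|\le\big(2+2\sqrt n/\epsilon\big)\,\theta. \tag{2}
$$

This estimate degenerates at the boundary of $P$. The main theorem of Sharifnassab, Tsitsiklis, and Golestani [1] removes the dependence on $\epsilon$. It implies that

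$$
\|\tilde x(t)\|\le C\sup_{\tau\le t}\|U(\tau)\|, \tag{3}
$$

with one constant $C$ for all $\lambda\in P$. That theorem underlies the fluctuation and state space collapse bounds in [2].

The constant obtained in [1] is at least exponential in the number of constant-drift regions, and a switch has more than $n!$ regions. The first open problem in [1] asks whether exponential growth in the number of regions is necessary. For arbitrary systems, poor conditioning alone can make $C$ large, as with the thin wedge of minimizers of $\max\{0,|x_2|-\epsilon x_1\}$. The question is therefore most informative for systems with benign geometry. The switch, whose constraint matrix is totally unimodular, is a natural test.

We show that the best constant in (3) lies between $2^{\Omega(n)}$ and $2^{O(n\log^2n)}$. It cannot be made polynomial in $n$. Up to logarithmic factors, its exponent is the number of ports, although the system has dimension $n^2$.

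The traffic that produces the lower bound is very regular. In each slot, a periodic timetable releases one packet per input, with distinct outputs. Each packet is then delayed independently by at most $D$ slots, where $D$ does not depend on $n$. A scheduler that follows the timetable has backlog $O(n)$, whereas the backlog of Max-Weight eventually becomes exponential and stays so. As a by-product, we answer the question in [1]: exponential growth in the number of regions is unavoidable, even for uniformly well-conditioned systems of growing dimension.

The closest negative results that we know are of two kinds. Sharifnassab and Golestani [3] show that sensitivity can be unbounded when there are infinitely many regions. Andrews and Zhang [8] and Lim, Jung, and Andrews [9] obtain exponentially large Max-Weight queues in wireless models where an adversary changes the available service rates over time. In our setting the schedules and arrival rates are fixed, and the cumulative arrivals to every queue stay within a constant of their nominal values.

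On the positive side, stochastic analyses of the switch, such as [6], [7], give polynomial bounds that depend on the gap to full load. Invariant convex sets give bounds for greedy dynamics on general polytopes, in the work of Adler et al. [10] and Harks [11], and for greedy vector balancing [12]. We are not aware of an earlier superpolynomial lower bound on (3) for the switch, or of an upper bound $2^{o(n^2)}$ that is uniform in $\lambda$.

Our construction is inspired by diode-capacitor voltage multipliers [13]. The upper bound adapts three known devices: the convex-set method of Dupuis and Ishii [14], the last-iterate argument of Shamir and Zhang [15], and the determinant bound on sums of online leverage scores [16].

Section II contains definitions, and Section III states the results. Sections IV and V prove the lower and upper bounds, with two standard lemmas deferred to the Appendix. Section VI discusses consequences and open problems.

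## II. Preliminaries

### A. Notation

We treat matrices as vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The sum of the absolute values of the entries of $x$ is $\|x\|_1$. The distance from $x$ to a set $S$ is $d(x,S)$, and $I$ is the identity matrix. Symbols introduced in Section IV or V are local to that section.

### B. Perturbed Dynamical Systems

Following [1], a *finitely piecewise constant subgradient* (FPCS) system is a map $F=-\partial\Phi$, where $\Phi$ is the maximum of finitely many affine functions. Its *regions* are the sets on which the individual functions attain the maximum.

Let $U$ be right-continuous, with $U(0)=0$. A *perturbed trajectory from the origin* is a function
$$\tilde x(t)=\int_0^t\zeta(\tau)\,d\tau+U(t),$$
where $\zeta$ is measurable and $\zeta(t)\in F(\tilde x(t))$ for all $t\geq0$.

**Definition 1 (Sensitivity at the Origin).** Suppose that $0\in F(0)$. We let $C_0(F)$ be the smallest $C$ for which (3) holds for all perturbed trajectories from the origin and all $t$.

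The unperturbed trajectory from the origin is identically zero. Hence every constant that is valid in Theorem 1 of [1] is at least $C_0(F)$.

### C. The Input-Queued Switch

Let $\Phi_P(x)=\max_{\sigma\in P}\langle\sigma,x\rangle$ and $F_\lambda=\lambda-\partial\Phi_P$. This is an FPCS system, and its perturbed trajectories from the origin are the solutions of (1). We define
$$\Gamma_n=\sup_{\lambda\in P}C_0(F_\lambda).$$

In the *packet switch*, $Q(t)$ is the matrix of queue lengths at the start of slot $t=0,1,\ldots$, and $Q(0)=0$. Max-Weight selects a permutation matrix $\pi(t)$ that maximizes $\langle\pi,Q(t)\rangle$. Ties may be broken by any rule that uses the history of the queues and independent randomization. The departure matrix $\sigma(t)$ is obtained from $\pi(t)$ by setting the entries at empty queues to zero. Thus
$$Q(t)=A(t)-\sum_{\tau<t}\sigma(\tau),$$
where $A(t)$ counts the arrivals in slots before $t$. We call $\|Q(t)\|_1$ the *backlog*. The arrivals are *$(\lambda,B)$-regular* if
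$$|A_{ij}(t)-\lambda_{ij}t|\le B\qquad\text{for all } i,j,t.$$

**Lemma 1.** If $\lambda\in P$ and the arrivals are $(\lambda,B)$-regular, then $\|Q(t)\|_1\le n^2(B+1)\Gamma_n$ for all $t$.

*Proof.* Since $Q(k)\ge0$, the matrix $\sigma(k)$ maximizes $\langle\sigma,Q(k)\rangle$ over $P$. Writing $k=\lfloor t\rfloor$, we see that $\tilde x(t)=Q(k)$ solves (1) with
$$U(t)=A(k)-\lambda k+(t-k)\big(\sigma(k)-\lambda\big).$$
We have $\|U(t)\|\le n(B+1)$ and $\|Q\|_1\le n\|Q\|$. ∎

## III. Main Results

**Theorem 1 (Sensitivity of the Switch).** There is an absolute constant $c$ such that, for all sufficiently large $n$,
$$2^{n/3000}\le\Gamma_n\le2^{\,c\,n\log^2n}.$$

By Lemma 1, regular arrivals with any $\lambda\in P$ produce a backlog of at most $(B+1)\,2^{O(n\log^2n)}$. The next theorem shows that this is nearly tight. A *timetable* is a sequence of permutation matrices, whose $t$-th term specifies the packets released in slot $t$. A packet released in slot $t$ with delay $d$ arrives in slot $t+d$.

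**Theorem 2 (Exponential Backlog from Bounded Delays).** There is an absolute constant $D$ with the following property. For every sufficiently large $n$, there is a periodic timetable, with doubly stochastic mean $\lambda$, such that:

(a) For any delays in $\{0,\ldots,D\}$, the arrivals are $(\lambda,D+8)$-regular.

(b) If the delays are independent and uniform on $\{0,\ldots,D\}$, then under any tie-breaking rule, almost surely,
$$\|Q(t)\|_1\ge2^{n/2500}\qquad\text{for all sufficiently large } t.$$

For comparison, serving the timetable with a lag of $D+1$ slots keeps the backlog at most $n(D+1)$.

**Theorem 3 (Dependence on the Number of Regions).** For every sufficiently large $m\equiv1\pmod 3$, there are vectors $c_1,\ldots,c_m$ with entries in $\{0,\pm1\}$, and a vector $\lambda\in\mathrm{Conv}\{0,c_1,\ldots,c_m\}$, such that:

(a) The eigenvalues of the Gram matrix of $c_1,\ldots,c_m$ lie in $[3,20000]$.

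(b) The FPCS system $F(x)=\lambda-\partial\max\{0,\langle c_1,x\rangle,\ldots,\langle c_m,x\rangle\}$, which has $m+1$ regions, satisfies $C_0(F)\ge2^{m/8}$.

The lower bounds use a hierarchy of time scales. An oscillation of the state can trigger a rarely used schedule at each of its peaks, and these services accumulate into a lasting displacement. When the oscillation stops, the slow arrivals associated with that schedule undo the displacement. The outcome is a new, slower oscillation. We arrange the schedules so that every 804 additional input-output pairs multiply the amplitude by at least $1.3$.

For the upper bound, an induction over all time scales would have about $n^2$ steps. We show that nearly orthogonal constraints can be handled in a single step, however different their time scales are. A determinant argument then reduces the number of steps to $O(n\log n)$.

## IV. Proof of the Lower Bounds

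Subsection A describes how to add a time scale. Subsection B constructs the schedules and proves Theorem 3. Subsection C realizes the construction with packets.

### A. Adding a Time Scale

**Definition 2 (Admissible Paths and Loops).** Fix linearly independent vectors $c_1,\ldots,c_k$ and positive rational *rates* $\mu_1,\ldots,\mu_k$. Consider a path
$$y(t)=y(0)+\sum_jc_j\int_0^t\big(\mu_j-\alpha_j(\tau)\big)\,d\tau,\qquad t\in[0,T],$$
in the span of these vectors, with bounded measurable *controls* $\alpha_j\ge0$. The path is *$\theta$-admissible* if, for all $j$ and $t$,

$$
\langle c_j,y(t)\rangle\le\theta,\qquad\text{and}\qquad
\alpha_j(t)>0\ \Rightarrow\ \langle c_j,y(t)\rangle\ge-\theta. \tag{4}
$$

It is a *$\theta$-loop* if, in addition, $y(0)=y(T)=0$.

Slowing a path by an integer factor preserves admissibility and divides all rates and controls by that factor.

**Lemma 2.** Let $y$ be a $\theta$-loop for $c_1,\ldots,c_k$. Let $c$ lie outside their span, and let $c^*$ be its component orthogonal to that span. Suppose that $h=\max_t\langle c,y(t)\rangle>0$, and put $v=hc^*/\|c^*\|^2$. For every $\epsilon>0$, there are a rate $\mu_{k+1}$ and a $(\theta+\epsilon)$-loop for $c_1,\ldots,c_k,c$ that passes within distance $\epsilon$ of every point $y(t)-v$.

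*Proof.* Write $c^*=c+\sum_{j\le k}\kappa_jc_j$, and note that $\langle c_j,v\rangle=0$ and $\langle c,v\rangle=h$. Let $N$ be a large integer and let $\delta=h/(N\|c^*\|^2)$, so that $\delta c^*=v/N$. The constants in the $O(1/N)$ terms below depend only on the given vectors and loop.

We first take $\mu_{k+1}=0$ and move from $0$ to $-v$ in $N$ stages. Stage $i$ starts at $-(i-1)v/N$ and has two parts.

In the first part, we use the controls of the $\theta$-loop
$$y_i(t)=\tfrac iN\,y(Nt/i),\qquad 0\le t\le iT/N.$$
We also choose an interval on which $\langle c,y_i(t)\rangle\ge(ih-1)/N$. On this interval we let $\alpha_{k+1}$ be constant, with integral $\delta$, and elsewhere we let it be zero. The resulting state is $z(t)=y_i(t)-iv/N+O(1/N)$. Therefore,
$$\langle c_j,z\rangle=\langle c_j,y_i\rangle+O(1/N),\qquad
\langle c,z\rangle=\langle c,y_i\rangle-ih/N+O(1/N).$$
So (4) holds for all $k+1$ vectors, with tolerance $\theta+O(1/N)$. This part ends at $-(i-1)v/N-\delta c$.

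The second part lasts one time unit. We set $\alpha_{k+1}=0$ and $\alpha_j=\mu_j+\delta\kappa_j$ for $j\le k$, which is nonnegative for large $N$. Throughout this part, $\langle c_j,z\rangle=O(1/N)$ and $\langle c,z\rangle\le O(1/N)$. It ends at $-(i-1)v/N-\delta c^*=-iv/N$.

Stage $N$ passes within $O(1/N)$ of every point $y(t)-v$. Fix $N$ so that all these errors are at most $\epsilon/2$, and let $T'$ be the total duration of the stages.

We now replace $\mu_{k+1}=0$ by a small rational $\mu>0$ and keep the same controls. This adds $\mu tc$ to the path, which now ends at $-v+\mu T'c$. From there we return to the origin along a segment, at constant speed, in time
$$T''=\frac{h}{\mu\|c^*\|^2}-T'.$$
The controls on the segment are $\alpha_{k+1}=0$ and $\alpha_j=\mu_j-h\kappa_j/(\|c^*\|^2T'')$. For small $\mu$ they are nonnegative, and along the segment $\langle c,z\rangle\le0$ and $|\langle c_j,z\rangle|\le\mu T'|\langle c_j,c\rangle|$. Taking $\mu$ small enough completes the proof. ∎

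### B. A Family of Cycles with Exponential Gain

We identify the off-diagonal queue $(i,j)$ with an arc $i\to j$ on the node set $\{1,\ldots,n\}$. The *vector* of a collection of nodes and arcs is the matrix with $+1$ at each of its arcs, $-1$ at the diagonal entry of each of its nodes, and zeros elsewhere. If $c$ is the vector of a directed cycle, then $I+c$ is a permutation matrix.

For $k=1,\ldots,K$, take disjoint directed paths $P_k$, each with 801 nodes. Let $S_k$ be the subpath on the middle 601 nodes of $P_k$. Let $S_{K+1}$ be one more directed path, with 601 new nodes. For each $k\le K$, add an arc from the last node of $P_k$ to the first node of $S_{k+1}$. The result is an oriented tree.

In this tree, we select $S_1$ and, for each $k\le K$, the following three directed paths:

1. from the first node of $P_k$ to the last node of $S_k$;
2. from the first node of $S_k$ to the last node of $P_k$;
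3. from the first node of $P_k$ to the last node of $S_{k+1}$.

We close each selected path into a directed cycle through a new node of its own, called its *gate*. The resulting graph has $804K+602$ nodes and $m=3K+1$ selected cycles. We write $o_0$ for the vector of the cycle obtained from $S_1$, and $a_k,a_k',o_k$ for the vectors of the three cycles at level $k$. When the level is irrelevant, we list these vectors as $c_1,\ldots,c_m$.

**Lemma 3.** Let $R=20000$.

(a) Every permutation matrix supported on the diagonal and the arcs of the graph equals $I+\sum_{j\in J}c_j$ for some set $J$.

(b) Each matrix entry is nonzero in at most four of the $c_j$, and $\sum_i|\langle c_i,c_j\rangle|\le R$ for every $j$. The eigenvalues of the Gram matrix lie in $[3,R]$.

*Proof.* (a) Given such a permutation $\pi$, let $J$ index the gates that it moves. The off-diagonal part of $\pi-I-\sum_{j\in J}c_j$ is a signed circulation that vanishes on the arcs at the gates. It is therefore supported on a tree, and so is zero. The diagonal part is also zero, because all row sums are zero.

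(b) By construction, each node or arc lies in at most four selected cycles. Each selected cycle meets at most seven of them, including itself, and $\|c_j\|^2\le2806$. This bounds the row sums and the largest eigenvalue. A gate and its two arcs occur in only one selected cycle, so $\|\sum_jt_jc_j\|^2\ge3\sum_jt_j^2$. ∎

In particular,

$$
\sum_j\langle c_j,y\rangle^2\ge3\|y\|^2\qquad\text{for all }y\in\mathrm{span}(c_1,\ldots,c_m). \tag{5}
$$

**Proposition 1.** For suitable rates, there is a $1$-loop for $c_1,\ldots,c_m$ with $\max_t\|y(t)\|\ge1.3^K/100$.

*Proof.* Let $d_k=a_k+a_k'$. Let $s_k$ be the vector of $S_k$, and let $w_k$ be the vector of the remaining nodes and arcs of $P_k$. Then
$$o_k=s_k+w_k+s_{k+1}+e_k,\qquad d_k=2s_k+w_k+e_k',$$
where $e_k$ accounts for a gate, its two arcs, and the connecting arc, and $e_k'$ accounts for two gates and their arcs. All these pieces have disjoint supports, and
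$$\|s_k\|^2=1201,\qquad\|w_k\|^2=400,\qquad\|e_k\|^2=4,\qquad\|e_k'\|^2=6.$$
We add the vectors in the order $o_0,o_1,d_1,\ldots,o_K,d_K$. Let $V_k$ be the span of those with index at most $k$.

*Step 1 (The gain of one level).* Let $\hat s_k$ be the component of $s_k$ orthogonal to $V_{k-1}$, and let $r_k=\|\hat s_k\|^2$. The pieces $w_k,s_{k+1},e_k,e_k'$ are orthogonal to $V_{k-1}$ and to $\hat s_k$.

We claim that $r_k\le40$. First, $r_1\le\|o_0-s_1\|^2=3$. Next,
$$s_{k+1}-o_k+\tfrac45d_k=\tfrac35s_k-\tfrac15w_k-e_k+\tfrac45e_k'.$$
Replacing $s_k$ by $\hat s_k$ changes the right-hand side by an element of $V_{k-1}$. Hence, if $r_k\le40$, then
$$r_{k+1}\le\tfrac9{25}r_k+16+4+\tfrac{96}{25}<40.$$

Fix $k$ and write $r=r_k$. The components of $o_k$ and $d_k$ orthogonal to their respective predecessors are
$$o^*=\hat s_k+w_k+s_{k+1}+e_k,\qquad d^*=2\hat s_k+w_k+e_k'-\beta o^*,$$
where
$$\beta=\frac{\langle d_k,o^*\rangle}{\|o^*\|^2}=\frac{2r+400}{r+1605}\in[0.249,\,0.3].$$
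We have $\langle s_{k+1},d^*\rangle=-1201\beta$, and
$$\|d^*\|^2=4r+406-\beta(2r+400)=2r+6+\beta(1205-r)\le88+1201\beta.$$
Since $1201\beta\ge299$, it follows that

$$
(2-\beta)\,\frac{1201\beta}{\|d^*\|^2}\ \ge\ 1.7\cdot\frac{299}{387}\ >\ 1.31. \tag{6}
$$

*Step 2 (The induction).* We start with the single vector $o_0$, at rate $1$. Moving from $0$ to $o_0/(2\|o_0\|^2)$ with control $0$, and back with control $2$, gives a $\frac12$-loop. On this loop, $\langle s_1,y\rangle$ reaches $1201/2408>0.49$.

Suppose that we have a loop for the vectors of index less than $k$, on which $\langle s_k,y\rangle$ has maximum $W>0$, attained at a point $y^0$. On $V_{k-1}$ we have $\langle o_k,y\rangle=\langle s_k,y\rangle$ and $\langle d_k,y\rangle=2\langle s_k,y\rangle$. Apply Lemma 2 with $c=o_k$, so that $h=W$. The new loop passes within $\epsilon$ of $y^0-Wo^*/\|o^*\|^2$, whose inner product with $d_k$ is $(2-\beta)W$.

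Apply Lemma 2 again, with $c=d_k$. This time $h\ge(2-\beta)W-\epsilon\|d_k\|$. Since the previous loop contains the origin, the resulting loop passes within $\epsilon$ of $-hd^*/\|d^*\|^2$. By (6), if $\epsilon$ is small enough, then $\langle s_{k+1},y\rangle$ reaches at least $1.3W$ on it.

We take every $\epsilon$ to be at most $1/(4K)$. After $K$ levels we obtain a $1$-loop with
$$\max_t\|y(t)\|\ge0.49\cdot1.3^K/\sqrt{1201}\ge1.3^K/100.$$

*Step 3 (Returning to the cycles).* We have $\|a_k\|=\|a_k'\|$ and $\langle a_k,o_k\rangle=\langle a_k',o_k\rangle$. Thus $a_k-a_k'$ is orthogonal to $d_k$ and $o_k$. Its support is disjoint from those of the other $o_i$ and $d_i$, so it is orthogonal to $V_K$. Along the loop, therefore,
$$\langle a_k,y\rangle=\langle a_k',y\rangle=\tfrac12\langle d_k,y\rangle.$$
Assigning the rate and control of $d_k$ to both $a_k$ and $a_k'$ turns the same path into a $1$-loop for $c_1,\ldots,c_m$. ∎

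*Proof of Theorem 3.* Part (a) is contained in Lemma 3. Slow the loop so that $\sum_j\mu_j\le1$ and $\sum_j\alpha_j(t)\le1$, and let it rest at the origin after it ends. Set $\lambda=\sum_j\mu_jc_j$. Define $U(t)$ in the span of the $c_j$ by
$$\langle c_j,U(t)\rangle=\min\{1,\,-\langle c_j,y(t)\rangle\}\in[-1,1].$$
Then $U$ is continuous, $U(0)=0$, and $\|U\|\le\sqrt m$ by (5).

The path $\tilde x=y+U$ satisfies $\langle c_j,\tilde x\rangle\le0$, with equality whenever $\alpha_j>0$. Hence $\lambda-\sum_j\alpha_jc_j\in F(\tilde x)$, and $\tilde x$ is a perturbed trajectory. Consequently,
$$C_0(F)\ge\frac{1.3^K}{100\sqrt m}-1.$$
This exceeds $2^{m/8}$ for large $m$, because $1.3^{1/3}>2^{1/8}$. ∎

### C. Completing the Proof of Theorem 2

The packet switch differs from the above system in that its queues can be empty. We use this to our advantage: at full load, service offered to an empty queue is never recovered. The next lemma, proved in the Appendix, lets us restart the loop after each such event.

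**Lemma 4.** Fix the rates $\mu_j$. From every $y_0\in\mathrm{span}(c_1,\ldots,c_m)$ with $\langle c_j,y_0\rangle\le0$ for all $j$, there is a $0$-admissible path that reaches the origin in finite time. Its controls are bounded independently of $y_0$.

Let $K=\lfloor(n-602)/804\rfloor$, leaving any extra nodes isolated. Slow time so that all rates and controls are at most $1$, both on the loop of Proposition 1 and on the paths of Lemma 4. Define
$$\Delta=4R+2,\qquad D=2\Delta,\qquad M=\lceil2^{n/2500}\rceil+nD,\qquad L=m+(M+m)(D+1).$$

Divide the slots into *frames* of length $L$. For $1\le j\le m$, the $j$-th slot of frame $\ell\geq 0$ releases $I+c_j$ if $\lfloor\mu_j(\ell+1)\rfloor>\lfloor\mu_j\ell\rfloor$. Every other slot releases $I$. This timetable is periodic because the rates are rational, and its mean is $\lambda=I+\sum_j\mu_jc_j/L$.

The number of releases of $I+c_j$ before slot $t$ is within $2$ of $\mu_jt/L$. By Lemma 3(b), the cumulative releases to queue $(i,i')$ are within $8$ of $\lambda_{ii'}t$. At most $D$ packets per queue are in transit, which proves Part (a).

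Let $Z(t)$ be the matrix of packets in transit at the start of slot $t$, and let $Y=Q+Z$. Then $\|Z\|_1\le nD$, and
$$\|Y(t+1)\|_1=\|Y(t)\|_1+n-\|\sigma(t)\|_1.$$
Call slot $t$ *wasteful* if $\sigma(t)\ne\pi(t)$. The integer $\|Y\|_1$ never decreases, and it increases exactly in the wasteful slots. By conditioning on its randomization, we may assume that the tie-breaking rule is deterministic.

**Proposition 2.** There is a finite $T_0$ such that, after any history with $\|Y\|_1<M$, some choice of delays in $\{0,\ldots,D\}$ for the packets released in the next $T_0$ slots makes one of these slots wasteful.

*Proof.* We choose the delays adaptively. Since the scheduler is deterministic and does not observe packets in transit, this determines a fixed choice of delays with the same effect. All new delays are zero unless stated otherwise.

Suppose that no slot is wasteful during the procedure below. Then $\|Y\|_1<M$ throughout. Moreover, every selected permutation is supported on nonempty queues, and so has the form in Lemma 3(a). Comparing its weight with those of $I$ and $I+c_j$ gives two facts:

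(i) If $\langle c_i,Q\rangle<0$ for all $i$, then $\pi=I$.

(ii) If $\langle c_i,Q\rangle<0$ for all $i\ne j$, then $\pi\in\{I,I+c_j\}$. If also $\langle c_j,Q\rangle>0$, then $\pi=I+c_j$.

To *hold* gate $j$ means to keep in transit the packets released to its diagonal queue. Let $Z_j$ be the number held. When no other packets are in transit,

$$
\langle c_j,Q\rangle=\langle c_j,Y\rangle+Z_j. \tag{7}
$$

*Step 1 (Preparation).* Wait until all earlier packets have arrived and the first $m$ slots of a new frame have just ended. Then proceed in rounds of $\Delta+1$ slots. In each round, hold all gates for $\Delta$ slots, and let the held packets arrive in the last slot.

If $\pi\ne I$ in the last slot of a round, an off-diagonal packet departs. Fewer than $M$ such packets are present, and none is released in the rest of the frame. So one of the first $M$ rounds ends with $\pi=I$. In that slot, $\langle c_j,Q\rangle\le0$ and $Z_j=\Delta$ for all $j$. By (7), the current value $Y_0$ of $Y$ satisfies $\langle c_j,Y_0\rangle\le-\Delta$. We stop holding. By (i), $Y$ stays at $Y_0$ until the frame ends.

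*Step 2 (Tracking the loop).* Define $y_0$ in the span of the $c_j$ by $\langle c_j,y_0\rangle=\langle c_j,Y_0\rangle+\Delta\le0$. Let $y(\cdot)$ follow the path of Lemma 4 from $y_0$, then follow the loop of Proposition 1, and then rest at the origin. Put $T_j(u)=\int_0^u\alpha_j$.

Number the subsequent frames $u=0,1,\ldots$, and call $j$ *due* in frame $u$ if $\lfloor T_j(u+1)\rfloor>\lfloor T_j(u)\rfloor$. We show, by induction over the slots, that Max-Weight can be made to select $I+c_j$ once in each frame where $j$ is due, and $I$ in all other slots.

Suppose that this plan has been followed up to some slot of frame $u$, and let $u'\in[u,u+1]$ be arbitrary. Since the start of Step 2, the number of releases of $I+c_j$ is within $2$ of $\mu_ju'$. The number of its selections is within $2$ of $T_j(u')$. Thus $Y-Y_0-(y(u')-y_0)$ is a combination of the $c_j$ with coefficients in $[-4,4]$. Lemma 3(b) yields

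$$
\big|\langle c_j,Y\rangle+\Delta-\langle c_j,y(u')\rangle\big|\le4R\qquad\text{for all }j. \tag{8}
$$

By (4) and (8), $\langle c_j,Y\rangle\le-1$ for all $j$. So $I$ is selected whenever no gate is held. If $j$ is due, then $\alpha_j(u')>0$ for some $u'\in[u,u+1]$, and (4) and (8) also give $\langle c_j,Y\rangle\ge1-D$.

After the first $m$ slots of the frame, we treat the due indices one at a time. To treat $j$, we hold its gate. While $I$ is selected, $Y$ is constant and $Z_j$ grows by one per slot. By (7) and (ii), the first selection other than $I$ is $I+c_j$, and it occurs at the latest when $Z_j=D$. We let the held packets arrive in that slot. This takes at most $D+1$ slots and uses delays of at most $D$. All due indices therefore fit in the frame, and the induction is complete.

*Step 3 (The contradiction).* We have $|\langle c_j,Y\rangle|\le\|Y\|_1<M$. So (8) gives $|\langle c_j,y\rangle|\le M+D$ along the entire loop. By (5) and Proposition 1,
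$$1.3^K/100\le\sqrt m\,(M+D).$$
This is false for large $n$, because $1.3^{1/804}>2^{1/2500}$. Hence some slot is wasteful, and in that slot we let any held packets arrive. There are finitely many possible values of $Y_0$, so the duration of the procedure has a uniform bound $T_0$. ∎

Now let the delays be independent and uniform. While $\|Y\|_1<M$, each successive block of $T_0$ slots contains a wasteful slot with conditional probability at least $(D+1)^{-nT_0}$. Almost surely, therefore, $\|Y\|_1$ reaches $M$. From then on,
$$\|Q\|_1\ge M-nD\ge2^{n/2500}.$$
This proves Theorem 2. Lemma 1 now gives $\Gamma_n\ge2^{n/2500}/\big(n^2(D+9)\big)$, which implies the lower bound in Theorem 1. ∎

## V. Proof of the Upper Bound

We describe the state by dual prices, and bound these prices one group at a time. Throughout, $n\ge2$, and $X\lesssim Y$ means that $X\le n^{c}Y$ for an absolute constant $c$.

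### A. Prices and Time Scales

Write
$$P=\{\sigma:\langle a_f,\sigma\rangle\le b_f,\ f=1,\ldots,N\},\qquad N=n^2+2n.$$
There are $n^2$ *queue constraints*, for which $-a_f$ is a coordinate vector and $b_f=0$. There are $2n$ *port constraints*, for which $a_f$ is the indicator of a row or column and $b_f=1$. The following consequences of total unimodularity are proved in the Appendix.

**Lemma 5.** (a) Every $v\in\mathrm{span}\{a_f:f\in S\}$ can be written as $\sum_{f\in S}v_fa_f$, with $|v_f|\le n\|v\|$.

(b) There are nonnegative $n$-Lipschitz functions $p_f$, with $p_f(0)=0$, such that $x=\sum_fp_f(x)a_f$ and
$$p_f(x)\big(b_f-\langle a_f,\sigma\rangle\big)=0\qquad\text{for all }x,\ f,\text{ and }\sigma\in\partial\Phi_P(x).$$

Fix $\lambda\in P$ and a solution of (1), with bounded $U$, on a finite horizon. Equation (1) is invariant under a common scaling of space and time, so it suffices to bound $\|\tilde x\|$ when $\|U\|\le1/2$. We move $\lambda$ slightly into the interior of $P$ and absorb the change into $U$. We may thus assume that $\|U\|\le1$ and that
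$$r_f:=b_f-\langle a_f,\lambda\rangle>0\qquad\text{for all }f.$$
We extend the solution to negative times by $\tilde x=U=0$ and $\sigma=\lambda$.

Let $y=\tilde x-U$, $p_f(t)=p_f(\tilde x(t))$, and $g_f(t)=b_f-\langle a_f,\sigma(t)\rangle$. Then, almost everywhere,

$$
\frac d{dt}\langle a_f,y\rangle=g_f-r_f,\qquad p_f,g_f\ge0,\qquad p_fg_f=0. \tag{9}
$$

Number the constraints so that $r_1\ge\cdots\ge r_N$. Define the finite quantities
$$M=3+\sup_t\|\tilde x(t)\|,\qquad\bar p_0=1,\qquad\bar p_k=1+\max_{f\le k}\,\sup_tp_f(t).$$

For a queue constraint $f$, let $\ell_f$ be the squared norm of the projection of $a_f$ onto $\mathrm{span}\{a_{f+1},\ldots,a_N\}$. For a port constraint, let $\ell_f=1$.

**Lemma 6.** We have $\sum_f\ell_f\le4n+2n\ln n$.

*Proof.* Apply the Gram–Schmidt procedure to $a_N,\ldots,a_1$, in that order. Exactly $2n$ residuals vanish. The product of the squared norms of the others is the Gram determinant of linearly independent integer vectors, and so is at least $1$.

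A port constraint contributes a factor of at most $n$ to this product. A queue constraint contributes $1-\ell_f\le e^{-\ell_f}$. Hence the sum of $\ell_f$ over the queue constraints with nonzero residual is at most $2n\ln n$. At most $4n$ constraints remain, and each has $\ell_f\le1$. ∎

### B. Bounding a Group of Prices

**Proposition 3.** If $0\le j<k\le N$ and $\sum_{j<f<k}\ell_f\le1/3$, then $\bar p_k\lesssim\bar p_j\ln^2M$.

*Proof.* Let $H=\{f:j<f<k\}$ and $S=\{f:f\ge k\}$. The set $H$, which may be empty, contains only queue constraints. Its vectors $a_f$ are therefore orthonormal.

We change the unit of time in (9) so that $r_k=1$. This divides all $r_f$ and $g_f$ by a common factor. Now $r_f\ge1$ on $H$, and $r_f\le1$ on $S$. Define
$$\varphi(t)=\sum_{f\in H}p_f(t)+\sum_{f\in S}r_fp_f(t).$$

Let $\bar y$ be the projection of $y$ onto $\mathrm{span}\{a_f:f\in H\cup S\}$. We apply Lemma 5(a) to the projection of $\sum_{f\le j}p_fa_f-U$ onto the same space. This gives a constant $h$, with $1\le h\lesssim\bar p_j$, such that at all times

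$$
\bar y=\sum_{f\in H\cup S}(p_f+\eta_f)a_f,\qquad|\eta_f|\le h. \tag{10}
$$

*Step 1 (A convex set for the group).* Let $\Pi$ be the projection onto $\mathrm{span}\{a_f:f\in S\}$, and let $W$ be the Gram matrix of the vectors $\Pi a_f$, $f\in H$. Since $\|\Pi a_f\|^2\le\ell_f$, the trace of $W$ is at most $1/3$. Therefore $(I-W)^{-1}=I+E$, where $E$ is positive semidefinite with trace at most $1/2$.

Let $|E|$ be the matrix of absolute values of the entries of $E$. Its operator norm is at most the Frobenius norm of $E$, hence at most $1/2$. The vector $\beta=h\sum_{i\ge0}|E|^i\mathbf 1$ thus satisfies
$$\beta-|E|\beta=h\mathbf 1,\qquad0<\beta_f\lesssim h.$$

For $\chi$ in the box $\prod_{f\in H}[-\beta_f,\beta_f]$, let
$$q(\chi)=\sum_{f\in H}\big((I+E)\chi\big)_f\,(a_f-\Pi a_f).$$
These points form a compact convex set $\mathcal B$ that contains $0$. By construction, $\langle a_f,q(\chi)\rangle$ equals $\chi_f$ for $f\in H$, and equals $0$ for $f\in S$.

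By Lemma 5(a), we can write $q(\chi)=\sum_{f\in H\cup S}q_fa_f$, where all $|q_f|\lesssim h$, and $q_f=((I+E)\chi)_f$ for $f\in H$. The choice of $\beta$ ensures that, for $f\in H$,

$$
\chi_f=\beta_f\ \Rightarrow\ q_f\ge h,\qquad\chi_f=-\beta_f\ \Rightarrow\ q_f\le-h. \tag{11}
$$

Let $h'\lesssim h$ be a uniform bound on $|\eta_f-q_f|$.

*Step 2 (A dissipation inequality).* Fix $z=\sum_{f\in S}z_fa_f$ with $z_f\ge0$, and put $z_f=0$ for $f\in H$. Let
$$V(t)=\tfrac12\,d\big(\bar y(t)-z,\mathcal B\big)^2.$$
At a given time, let $q(\chi)$ be the point of $\mathcal B$ nearest to $\bar y-z$. Write
$$\nu=\bar y-z-q(\chi)=\sum_{f\in H\cup S}\nu_fa_f,\qquad\nu_f=p_f+\eta_f-q_f-z_f.$$
By (9), almost everywhere,
$$\dot V=\langle\nu,\dot y\rangle=\sum_{f\in H\cup S}\nu_f(g_f-r_f).$$

Since $q(\chi)$ is the nearest point, $\chi$ maximizes $\langle\nu,q(\chi')\rangle=\sum_{f\in H}\nu_f\chi_f'$ over all $\chi'$ in the box. Consider $f\in H$. If $\nu_f<0$, then (11) gives $q_f\le-h$, so that $\nu_f\ge p_f\ge0$, a contradiction. If $\nu_f>0$, then $q_f\ge h$, so that $p_f>0$ and $g_f=0$. In all cases,
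$$\nu_f(g_f-r_f)=-r_f\nu_f\le-\nu_f\le-p_f+h'.$$
This estimate is independent of the size of $r_f$, which is why the group may contain very different time scales.

For $f\in S$, we use $p_fg_f=0$, $z_fg_f\ge0$, and $r_f\le1$ to obtain
$$\nu_f(g_f-r_f)\le r_f(z_f-p_f)+h'(g_f+r_f)\le r_f(z_f-p_f)+2h'+h'\frac d{dt}\langle a_f,\bar y\rangle.$$

Choose $\Theta$, with $1\le\Theta\lesssim\bar p_j$, that is at least $2N\sqrt n\,h'$ and at least the norm of every point of $\mathcal B$. By (10), we can also require that
$$\|\tilde x-\bar y\|\le\Theta,\qquad\Big\|\bar y-\sum_{f\in H\cup S}p_fa_f\Big\|\le\Theta$$
at all times. For $u\le t$, write $\delta=\|\bar y(t)-\bar y(u)\|$. Summing the above estimates and integrating gives

$$
V(t)+\int_u^t\varphi\ \le\ V(u)+(t-u)\Big(\sum_{f\in S}r_fz_f+\Theta\Big)+\Theta\delta. \tag{12}
$$

We use (12) in two ways. First, take $z=0$ and $u=t-M^2$. Since $\|\bar y\|\le M$,

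$$
\frac1{M^2}\int_{t-M^2}^t\varphi\ \le\ \frac12+\Theta+\frac{2\Theta}M\ \le\ 3\Theta. \tag{13}
$$

Second, for arbitrary $u\le t$, take $z_f=p_f(u)$ for $f\in S$. Then $\|\bar y(u)-z\|\le\varphi(u)+\Theta$, and $d(\bar y(t)-z,\mathcal B)\ge\delta-\varphi(u)-2\Theta$. Hence
$$V(u)\le\tfrac12\big(\varphi(u)+\Theta\big)^2,\qquad V(t)\ge\tfrac14\delta^2-\tfrac12\big(\varphi(u)+2\Theta\big)^2.$$
Using also $\Theta\delta\le\delta^2/8+2\Theta^2$, we obtain

$$
\frac{\delta^2}8+\int_u^t\varphi\ \le\ (t-u)\big(\varphi(u)+\Theta\big)+5\big(\varphi(u)+\Theta\big)^2. \tag{14}
$$

*Step 3 (From averages to a pointwise bound).* Fix $t$. Let $\tau_i=2^{-i}M^2$, and let $m_i$ be the infimum of $\varphi$ over $[t-\tau_i,t]$. By (13), $m_0\le3\Theta$. We claim that

$$
m_{i+1}\le m_i+4\Theta+10(m_i+2\Theta)^2/\tau_i. \tag{15}
$$

Choose $u\in[t-\tau_i,t]$ with $\varphi(u)\le m_i+\Theta$. If $u\ge t-\tau_{i+1}$, then (15) is immediate. Otherwise, it follows from (14), since
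$$\tau_{i+1}(m_{i+1}-m_i)\le\int_u^t(\varphi-m_i)\le2\Theta\tau_i+5(m_i+2\Theta)^2.$$

Let $\Lambda=\lceil2\log_2M\rceil$ and $X=5\Theta(\Lambda+1)$. Let $i$ be the first index with $\tau_i<10X^2/\Theta$. We have $i\le\Lambda$, because $\tau_\Lambda\le1$. Induction using (15) gives
$$m_{i'}\le3\Theta+5\Theta i'\le X-2\Theta\qquad\text{for all }i'\le i.$$
So there is a time $u\in[t-\tau_i,t]$ with $\varphi(u)+\Theta\le X$. For this $u$, (14) gives $\delta^2\le80X^3/\Theta+40X^2$, and hence $\delta\lesssim\Theta\ln^2M$.

Finally, let $j<f\le k$. Since $r_k=1$, we have $p_f(u)\le\varphi(u)\le X$. By Lemma 5(b),
$$p_f(t)\le X+n\|\tilde x(t)-\tilde x(u)\|\le X+n(\delta+2\Theta)\lesssim\bar p_j\ln^2M.$$
As $t$ was arbitrary, the proposition follows. ∎

### C. Completing the Proof of Theorem 1

Starting from $j=0$, let $k$ be the first index with $\sum_{j<f\le k}\ell_f>1/3$, or $k=N$ if there is none. Apply Proposition 3, replace $j$ by $k$, and repeat. By Lemma 6, we reach $N$ after $G=O(n\log n)$ steps.

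Since $\tilde x=\sum_fp_fa_f$, we have $M\lesssim\bar p_N$. Thus, for an absolute constant $c$,
$$\ln M\le c\,(G+1)\ln n+2G\ln\ln M.$$
The elementary inequality $\ln\ln M\le(\ln M)/(4G)+\ln(4G)$ now gives
$$\ln M\le2c\,(G+1)\ln n+4G\ln(4G)=O(n\log^2n).$$
This bound is independent of $\lambda$, the perturbation, and the horizon. The proof of Theorem 1 is complete. ∎

## VI. Discussion

We have shown that $\log\Gamma_n=n^{1+o(1)}$. For an initially empty switch with rates in the capacity region, the constant of [1] can thus be reduced from doubly exponential to $2^{O(n\log^2n)}$, but not to $2^{o(n)}$.

### A. Implications

Any pathwise fluctuation bound for the switch that is linear in the cumulative perturbation and uniform over the arrival rates, such as Theorem 2 of [2], must have a constant exponential in $n$. This is so even when the fluid trajectory never moves. The obstruction is therefore distinct from the possibly large number of linear pieces of a fluid trajectory, which is the source of the exponential factor in the proof in [1].

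Excluding the boundary of the capacity region does not change $\Gamma_n$. A large deviation occurs within a finite time, over which a sufficiently small change of $\lambda$ can be absorbed into the perturbation.

### B. Limitations

The permanence of the backlog in Theorem 2 relies on full load. The construction also uses widely separated arrival rates, and (2) shows that exponential sensitivity requires rates exponentially close to the boundary of $P$. We have not optimized the numerical constants or estimated the time needed to build the backlog. Under independent delays, the patterns used in the proof are very rare.

### C. Some open problems

1. Is $\Gamma_n=2^{\Theta(n)}$? Our upper bound loses one logarithm in the number of groups and another in the polynomial cost of each group.
2. Does the upper bound extend to arbitrary initial states? Our proof compares the perturbed trajectory only with the equilibrium at the origin.
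3. Does Theorem 2 hold with $D=1$, possibly with a smaller exponent?

## Appendix

*Proof of Lemma 4.* We work in the span of the $c_j$. Let $\mathcal K=\{y:\langle c_j,y\rangle\le0\text{ for all }j\}$ and $\bar\mu=\sum_j\mu_jc_j$. The normal cone $N_{\mathcal K}(y)$ is generated by the $c_j$ with $\langle c_j,y\rangle=0$.

We use the existence theorem for maximal monotone operators [17, Theorem 3.1]. It states, in this case, that $\dot y\in\bar\mu-N_{\mathcal K}(y)$ has a Lipschitz solution in $\mathcal K$ from every $y_0\in\mathcal K$, whose right derivative is always the element of least norm in $\bar\mu-N_{\mathcal K}(y)$.

This solution is $0$-admissible, and its speed is at most $\|\bar\mu\|$. Since the $c_j$ are linearly independent, its controls are bounded independently of $y_0$. Moreover, by (5),
$$\frac d{dt}\,\frac{\|y\|^2}2=\langle\bar\mu,y\rangle=-\sum_j\mu_j|\langle c_j,y\rangle|\le-\Big(\min_j\mu_j\Big)\|y\|.$$
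Hence it reaches the origin in finite time. ∎

*Proof of Lemma 5.* The matrix with columns $a_f$ is totally unimodular, since it consists of a negated identity matrix and the incidence matrix of a bipartite graph. By Cramer's rule, the inverse of each of its nonsingular square submatrices has entries in $\{0,\pm1\}$.

(a) Choose a basis of the span from among the $a_f$, $f\in S$, and solve for the coefficients of $v$ using a nonsingular square submatrix. Each coefficient has absolute value at most $\|v\|_1\le n\|v\|$.

(b) Replace $b$ by a nearby generic vector $b'$. The resulting polytope $P'$ has only nondegenerate vertices, and every basis that is feasible for $b'$ is also feasible for $b$.

By nondegeneracy, the problem $\max_{\sigma\in P'}\langle x,\sigma\rangle$ has a unique optimal dual solution $p(x)\ge0$. It satisfies $x=\sum_fp_f(x)a_f$ and is supported on the basis of any optimal vertex. That basis is feasible for $b$, so $p(x)$ is also dual optimal for the problem over $P$. Complementary slackness gives the stated identity.

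On the normal cone of each vertex of $P'$, the map $p$ is linear, with coefficients in $\{0,\pm1\}$. These finitely many closed convex cones cover the space. Splitting a segment into pieces that lie in single cones gives
$$|p_f(x)-p_f(x')|\le\|x-x'\|_1\le n\|x-x'\|.\qquad∎$$
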